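# Counting the Expected Utility Calls Needed to Optimize a Quantile in a Markov Decision Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a finite-horizon Markov decision process with $m$ ordered outcomes, binary search finds a quantile-optimal policy with $\lceil\log_2 m\rceil$ calls to an expected utility solver. We determine how far this number can be lowered when the transition probabilities are accessible only through an exact solver. The solver accepts any utility function on outcomes, breaks ties arbitrarily, and returns a policy with its whole outcome distribution. For the exact $\tau$-quantile, $0<\tau<1$, no deterministic algorithm saves a single call in the worst case. The answer changes if the policy only has to match the optimal $\tau$-quantile with its $(\tau+\delta)$-quantile. For fixed $0<\tau<\tau+\delta<1$, we show that $(1+o(1))\log m/\log\log\log m$ calls are necessary and sufficient, with or without randomization.

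## 1 Introduction

Markov Decision Processes (MDPs) describe an agent who acts repeatedly under uncertainty. When she can rank episodes but cannot score them, or when she must guarantee a level of service, it is natural for her to maximize a quantile of the outcome.

Quantiles are not linear in probabilities, so ordinary backward induction does not optimize them. Gilbert, Weng and Xu (2016) overcame this with a reduction to Expected Utility (EU). Their algorithm picks a target, maximizes the probability of reaching it, and updates the target by binary search. With $m$ possible outcomes it solves $\lceil\log_2 m\rceil$ EU problems.

Each of these problems is costly, and the reduction seems to make poor use of them. An EU solver accepts any utility function, and the policy it returns has a whole distribution of outcomes. Binary search submits only step functions and keeps one bit of each answer. In this paper we ask how many calls are really needed. We also allow a *slack* $\delta$: the policy must reach the optimal $\tau$-quantile with probability $1-\tau-\delta$ instead of $1-\tau$.

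**Our contribution:** We prove matching upper and lower bounds for algorithms that learn about transitions only through an exact EU solver with arbitrary tie-breaking. For fixed $\tau\in(0,1)$, the optimal worst-case number of calls of a deterministic algorithm is as follows.

| Slack | Number of calls |
|---|---|
| $\delta=0$, or $\frac{1-\tau}{\delta}-\frac1{\tau+\delta}\ge\log_2 m$ | exactly $\lceil\log_2 m\rceil$ |
| $\delta=(\log m)^{-\alpha}$, where $\alpha>0$ and $1/\alpha$ is not an integer | $(1+o(1))\log_k m$, where $k=2+\lfloor1/\alpha\rfloor$ |
| fixed $\delta\in(0,1-\tau)$ | $(1+o(1))\log m/\log\log\log m$ |

Thus binary search is exactly optimal up to a slack of order $1/\log m$. Beyond that, a new algorithm does better, and the base of the logarithm climbs through the integers. The last row also holds for randomized algorithms with success probability $2/3$. For $\delta=0$, such algorithms save at most one call. All these bounds concern the number of calls, not running time.

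Section 2 defines the model. Section 3 gives the algorithm and Section 4 the lower bounds, which are combined in Section 5. Section 6 reviews related work and Section 7 concludes. The numbered statements are proved in the supplementary material.

## 2 Background

### 2.1 Markov Decision Process and Preferences

We use the framework of Gilbert, Weng and Xu. An MDP has finitely many states and actions, an initial state $s_0$ and a finite horizon. The rewards of an episode are aggregated by a binary operation $\circ$ into a *wealth level*, and final wealth levels are totally ordered. Only their ranks matter, so we identify them with $\mathcal W=\{0,\dots,m-1\}$, where $m\ge2$. Policies may be randomized and history-dependent.

Let $G^\pi(w)$ be the probability that policy $\pi$ ends with wealth at least $w$, and let $G^*(w)=\max_\pi G^\pi(w)$. In particular, $G^*(m)=0$.

### 2.2 Quantile Criterion

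Throughout, $0<\tau<1$ and $0\le\delta<1-\tau$, and we write
$$p=1-\tau,\qquad c=1-\tau-\delta .$$
The upper $\tau$-quantile of $\pi$ is $\max\{w:G^\pi(w)\ge p\}$. Its optimal value is $q^*=\max\{w:G^*(w)\ge p\}$. Lower quantiles are treated in Section 5.

**Definition 1.** A policy $\pi$ is *optimal with slack $\delta$* if $G^\pi(q^*)\ge c$.

Equivalently, the upper $(\tau+\delta)$-quantile of $\pi$ is at least $q^*$. Like the criterion itself, this notion needs no numerical scale on outcomes.

### 2.3 Reductions to Expected Utility

**Definition 2.** A *solver* is a procedure $solve(u)$ that takes any $u:\mathcal W\to\mathbb R$ and returns a policy $\pi$ maximizing the expected utility of final wealth, together with $G^\pi$. A *reduction* is an algorithm that is given $\tau$, $\delta$ and the whole MDP except its transition probabilities. It calls a solver adaptively and then outputs any policy.

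Let $Q$ be the least worst-case number of calls of a deterministic reduction whose output is optimal with slack $\delta$, for every MDP with wealth levels in $\mathcal W$ and every solver. Define $Q_{\rm rand}$ likewise for randomized reductions that succeed with probability at least $2/3$. Computation between calls is free.

Binary search uses the *target utilities* $U_t(x)=\mathbf 1[x\ge t]$ and shows that $Q_{\rm rand}\le Q\le\lceil\log_2m\rceil$.

Both our upper and our lower bounds are governed by the numbers
$$N_j=\frac1j\left[\Big(\frac p\delta\Big)^j-\Big(\frac1{1-c}\Big)^j\right],\qquad j=1,2,\dots$$
They are positive because $p(1-c)-\delta=\tau c>0$. For $\delta=0$ we set $N_j=\infty$.

## 3 Solving Algorithm

In this section $\delta>0$. The algorithm tests $k-1$ targets in one call. Such a test can wrongly reject a target, but each error that is discovered uses up part of a bounded budget.

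### 3.1 Testing Several Targets

Consider targets $t_1\le\dots\le t_{k-1}$, and suppose we know that $G^*(t_1)\le g$, where $c<g\le1$. Set
$$\rho=1-\frac cg,\qquad u=\sum_{i=1}^{k-1}(\rho^{i-1}-\rho^i)\,U_{t_i}.\tag{1}$$

**Lemma 1.** *Let $\pi'$ maximize expected utility for (1). If $G^{\pi'}(t_i)<c$, then $G^*(t_i)\le g-c\rho^{k-1}$.*

**Example 1.** Take $\tau=0.5$, $\delta=0.1$, $g=1$ and $k=3$. The utility takes the values $0$, $0.4$ and $0.64$. If the returned policy reaches a target with probability below $0.4$, then no policy reaches it with probability above $0.856$. The target may still be attainable with probability $0.5$. In that case, the search can resume above it with $g\le0.856$.

### 3.2 Search with Checkpoints

Algorithm 1 trusts its tests for $\sigma$ calls and then verifies the last rejection with a target utility.

**Algorithm 1:** $k$-ary Search with Checkpoints

```
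a ← 0;  b ← m;  g ← 1;  π ← any policy
while b − a > 1 do
    b' ← b
    repeat σ times
        t_i ← a + ⌈i(b' − a)/k⌉  for i = 0, …, k
        (π', G) ← solve(u), with u given by (1)
        i ← largest index in {1, …, k−1} with t_i < b' and G(t_i) ≥ c,
            or 0 if there is none
        if i > 0 then π ← π'
        (a, b') ← (t_i, t_{i+1})
    if b' < b then
        (π', G) ← solve(U_{b'})
        if G(b') < p then b ← b'
        else (a, π, g) ← (b', π', G(b'))
return π
```

**Proposition 1.** *Let $\delta>0$ and $j\ge1$, and set $L=\log_{j+2}m$ and $P=1+N_j/c^2$. With $k=j+2$ and $\sigma=\lceil\sqrt{L/P}\,\rceil$, Algorithm 1 returns a policy that is optimal with slack $\delta$. Its number of calls is at most*
$$L+2\sqrt{LP}+2P.$$

For $c$ bounded away from zero, base $j+2$ is therefore achievable once $\log m$ is much larger than $N_j$. The next section shows that, deterministically, base $j+1$ cannot be beaten while $\log_{j+1}m\le N_j$.

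## 4 Lower Bounds

### 4.1 Menus of Lotteries

Write $[x]$ for the lottery that yields $x$ surely, and $D(v)$ for the expectation of a function $v$ under a lottery $D$.

All our instances have horizon two. The states are $s_0$ and the elements of $\mathcal W$. There are at least $m$ actions, numbered from $0$. In $s_0$, each action gives reward $0$ and draws the next state from its own lottery, which is $[0]$ unless stated otherwise. In state $x\in\mathcal W$, action $i$ gives reward $\min(x,i)$ and stays in $x$. The final wealth is the second reward, so $\circ$ may be either addition or $w\circ r=r$. The solver always picks the smallest optimal action.

The second step lets the agent discard wealth. Given $u$, define
$$v(x)=\max_{i\le x}u(i)-u(0).$$
This function is nondecreasing and $v(0)=0$. In $s_0$, the solver picks the first action whose lottery $D$ maximizes $D(v)$. Its entire answer is determined by $u$, that action and that lottery. We therefore describe a call by its function $v$.

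### 4.2 Deterministic Reductions

Fix integers $j\ge1$, $B\ge2$ and $n\ge0$ with $B^n<m$ and $n<N_j$. By the definition of $N_j$, some $h\in(0,c)$ close to $c$ satisfies
$$(1-h)^{-j}+jn<\Big(\frac p{p-h}\Big)^j.$$
For $0\le\ell\le n$, define
$$y_\ell=\big((1-h)^{-j}+j\ell\big)^{1/j},\qquad g_\ell=\frac{h\,y_\ell}{y_\ell-1}.$$
The map $y\mapsto hy/(y-1)$ is decreasing for $y>1$, so $1=g_0>g_1>\dots>g_n>p$.

The *children* of an interval are the $B$ closed intervals of equal length into which it divides. Adjacent children share an endpoint. A *path* is a sequence of intervals $I_\ell=[a_\ell,b_\ell]$, $0\le \ell\le n$, in which $I_0=[0,B^n]$ and $I_{\ell+1}$ is a child of $I_\ell$. Given a path, action $\ell<n$ receives the lottery
$$D_\ell=(1-g_\ell)[0]+(g_\ell-h)[a_{\ell+1}]+h[b_\ell].$$
One of the next $K=\lceil6/(c-h)\rceil$ actions, called the *hidden action*, receives
$$D_n=(1-g_n)[0]+g_n[b_n].$$

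**Lemma 2.** *In this MDP, $q^*=b_n$. Every policy that is optimal with slack $\delta$ plays the hidden action with probability at least $c-h$.*

The earlier lotteries are decoys. Each has a slightly smaller weight on $[0]$ than its successors, and offers a chance of an outcome at least as good as any of theirs. Say that a child $[\alpha,\beta]$ of $I_\ell$ is *exposed* by $v$ if
$$g_{\ell+1}v(\beta)>(g_\ell-h)v(\alpha)+h\,v(b_\ell).\tag{2}$$

**Lemma 3.** *Let $\ell<n$ and let $v$ be any call.*

**(i)** *If $I_{\ell+1}$ is not exposed, the solver picks an action in $\{0,\dots,\ell\}$, and its answer depends on the instance only through $I_0,\dots,I_{\ell+1}$.*

**(ii)** *At most $j$ children of $I_\ell$ are exposed.*

With $B=j+1$, an adversary can always extend the path by a child that is not exposed.

**Proposition 2.** *For every $j\ge1$,*
$$Q\ge\min\big(\lceil\log_{j+1}m\rceil,\lceil N_j\rceil\big).$$
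*Moreover, for any slack, a deterministic reduction whose utilities each take at most $k\ge2$ values needs $\lceil\log_km\rceil$ calls.*

The second statement shows that target utilities alone cannot give the improvement of Proposition 1.

### 4.3 Randomized Reductions

Drawing the path at random in a wider tree gives a similar bound.

**Proposition 3.** *For all integers $j\ge1$ and $d\ge3$,*
$$Q_{\rm rand}\ge\frac{\min\big(\lceil\log_{dj}m\rceil,\lceil N_j\rceil\big)-1}{\log_2\big(2(d-1)/(d-2)\big)}.$$

Without slack, a different family of lotteries gives a sharper result.

**Proposition 4.** *Let $\delta=0$. A randomized reduction making at most $\nu$ calls has worst-case success probability at most $2^\nu/(m-1)$. Hence $Q_{\rm rand}\ge\lceil\log_2m\rceil-1$.*

## 5 Optimal Number of Calls

Taking $j=1$ in Proposition 2 gives $Q=\lceil\log_2m\rceil$ whenever $\log_2m\le\lceil N_1\rceil$. This includes $\delta=0$.

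**Example 2.** For the median with slack $\delta=0.01$, we have $N_1=50-1/0.51>48$. Binary search is then exactly optimal among deterministic reductions for all $m\le2^{49}$.

For larger $m$, the relevant parameter is
$$\lambda=\frac{\ln\ln m}{\ln(p/\delta)},$$
with $\lambda=0$ when $\delta=0$.

**Proposition 5.** *Fix $\tau\in(0,1)$ and $\delta_0\in(0,1-\tau)$. Let $m\to\infty$, with $\delta\in[0,\delta_0]$ allowed to depend on $m$.*

**(i)** *Both $Q$ and $Q_{\rm rand}$ are $\Theta\big(\log m/\log(2+\lambda)\big)$.*

**(ii)** *If $\lambda\to\infty$, both are $(1+o(1))\log m/\log\lambda$. For fixed $\delta>0$, this is $(1+o(1))\log m/\log\log\log m$.*

**(iii)** *If $\lambda\to\lambda_0<\infty$ and $\lambda_0$ is not a positive integer, then $Q=(1+o(1))\log_km$ with $k=2+\lfloor\lambda_0\rfloor$.*

These bounds carry over to three variants of the model.

**Real wealth.** Suppose that wealth lies in $[0,R]$ and that we require $G^\pi(q^*-\varepsilon)\ge c$, where $0<\varepsilon<R$. Put $m=\lceil R/\varepsilon\rceil$. Rounding wealth down to $\{0,\varepsilon,\dots,(m-1)\varepsilon\}$ transfers the upper bounds. Spacing the levels of our instances by $R/(m-1)>\varepsilon$ transfers the lower bounds. For $\delta=0$, the count $\lceil\log_2(R/\varepsilon)\rceil$ of Gilbert, Weng and Xu is thus exactly optimal among deterministic reductions.

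**Lower quantiles.** The lower $\tau$-quantile is $\max\{w:G^\pi(w)>p\}$, and the inequality in Definition 1 becomes strict. In our instances $G^*$ never equals $p$, so the two optimal quantiles coincide and the lower bounds persist. Binary search applies with a strict test. For the bound of Proposition 1, run Algorithm 1 with a slack $\delta'<\delta$ and let $\delta'$ tend to $\delta$.

**Value functions.** Functional backward induction (Liu and Koenig 2006) also returns optimal values at all times, states and current wealth levels. For additive wealth, translation then gives information on every target at once, and our lower bounds do not cover that output. For a general operation $\circ$, it does not help. With $w\circ r=r$, these functions are determined in our instances by $u$ and the ordinary answer, so the lower bounds still hold.

## 6 Related Work

The reduction studied here and its logarithmic bound are due to Gilbert, Weng and Xu (2016). Xia and Pan (2025) also solve a sequence of target problems, taking the quantile of the current policy as the next target. Started from a policy supplied by the solver, their finite-horizon method is a reduction in our sense. We know of no earlier lower bound on the number of EU calls for this problem, and of no sublogarithmic upper bound.

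Other methods work directly on the transition probabilities and lie outside our model. Ummels and Baier (2013) compute quantiles by linear programming. Li, Zhong and Brandeau (2022) use dynamic programming over quantile levels. Haase and Kiefer (2015) study the computational complexity of the underlying threshold problems.

Black-box reductions have also been designed for neighboring criteria. Wang et al. (2024) reduce optimized certainty equivalents to risk-neutral reinforcement learning. In combinatorial optimization, Gorski and Ruzika (2009) minimize the $k$th largest cost by bisection over sum problems, and Nikolova (2010) treats risk-averse objectives with a linear oracle. Using the returned optimizer to improve on bisection is familiar from Newton's method for fractional problems (Radzik 1992).

Finally, we borrow three general techniques. Advancing on unreliable tests and backtracking after a check comes from search with errors (Rivest et al. 1980; Feige et al. 1994). Our adversary is a resisting oracle in the sense of Nemirovski and Yudin (1983). The randomized bounds use the averaging principle of Yao (1977).

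## 7 Conclusion

Among deterministic black-box reductions to expected utility, binary search is optimal to the last call for exact quantiles. It stays so up to a slack of order $1/\log m$. With any fixed positive slack and an exact solver, it can be improved by a factor asymptotic to $\log_2\log\log m$, and by no more.

We have not determined the leading constant when $\lambda$ tends to a positive integer, or for randomized reductions with positive slack and bounded $\lambda$. Approximate solvers are another natural next step.

## Supplementary Material

### Proof of Lemma 1

Policy $\pi'$ reaches $t_1,\dots,t_{i-1}$ with probability at most $g$ each, and the other targets with probability less than $c$. Since $g-c=g\rho$, its expected utility is at most
$$g(1-\rho^{i-1})+c(\rho^{i-1}-\rho^{k-1})=g(1-\rho^i)-c\rho^{k-1}.$$
Any policy $\pi$ has expected utility at least $(1-\rho^i)G^\pi(t_i)$. The optimality of $\pi'$ gives
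$$G^\pi(t_i)\le g-\frac{c\rho^{k-1}}{1-\rho^i}\le g-c\rho^{k-1}.\qquad\blacksquare$$

### Proof of Proposition 1

Call an iteration of the while loop a *round*. It *fails* if the final else branch is executed, and *succeeds* otherwise.

*Correctness.* The inner loop preserves $a<b'$. Indeed $t_1>t_0$, and if the chosen index $i$ is positive, its maximality forces $t_{i+1}>t_i$. Every round preserves
$$a<b,\qquad G^\pi(a)\ge c,\qquad G^*(a)\le g,\qquad p\le g\le 1,\qquad G^*(b)<p.$$
To see this, note that $a$ increases only when $\pi$ is replaced by a policy reaching the new $a$ with probability at least $c$. Also, $G^*$ is nonincreasing, and the checkpoint returns $G(b')=G^*(b')$. At termination $b=a+1$, so $q^*\le a$ and $G^\pi(q^*)\ge c$.

*Failed rounds.* In a failed round $b'<b$. The last inner step that lowered $b'$ set it to a target $t_{i+1}$ with $i+1\le k-1$ and $G(t_{i+1})<c$. Lemma 1 applies, because $G^*(t_1)\le G^*(a)\le g$ and $g\ge p>c$. The new value $g'$ of $g$ therefore satisfies
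$$p\le g'\le g-c\rho^{j+1}.$$
Put $y=g/(g-c)=1/\rho$ and $y'=g'/(g'-c)$. Then
$$y'-y=\frac{c(g-g')}{(g-c)(g'-c)}\ge\frac{c^2\rho^{j+1}}{(g\rho)^2}\ge c^2y^{1-j}.$$
By convexity, $(y')^j-y^j\ge jy^{j-1}(y'-y)\ge jc^2$. The quantity $y$ starts at $1/(1-c)$, changes only in failed rounds, and never exceeds $p/\delta$. So at most $N_j/c^2=P-1$ rounds fail.

*Successful rounds.* An inner step replaces $b'-a$ by at most $\lceil(b'-a)/k\rceil$. A successful round thus replaces $b-a$ by at most $\lceil(b-a)/k^\sigma\rceil$. Failed rounds do not increase $b-a$, so at most $\lceil L/\sigma\rceil$ rounds succeed.

The number of calls is at most
$$(\sigma+1)(L/\sigma+P)=L+L/\sigma+\sigma P+P\le L+2\sqrt{LP}+2P.\qquad\blacksquare$$

### Proof of Lemma 2

For $\ell<n$ we have $a_{\ell+1}\le a_n<b_n$. Every action other than the hidden one therefore yields at least $b_n$ with probability at most $h<p$. The hidden action yields $b_n$ with probability $g_n>p$ and never yields more. Hence $q^*=b_n$. A policy that plays the hidden action with probability $x$ has $G^\pi(b_n)\le h+x$. $\blacksquare$

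### Proof of Lemma 3

(i) Every action after $\ell$ puts mass at most $g_{\ell+1}$ on nonzero levels, all of which are at most $b_{\ell+1}$. Its value is thus at most $g_{\ell+1}v(b_{\ell+1})$. Since $I_{\ell+1}$ is not exposed, this is at most $D_\ell(v)$. The first maximizer is therefore among $D_0,\dots,D_\ell$, which are determined by $I_0,\dots,I_{\ell+1}$.

(ii) Write
$$\Delta_\ell=g_\ell-h=\frac h{y_\ell-1},\qquad \eta=g_\ell-g_{\ell+1},\qquad \rho=\frac1{y_{\ell+1}}=\frac{\Delta_{\ell+1}}{g_{\ell+1}}.$$
By Bernoulli's inequality,
$$y_\ell^j=y_{\ell+1}^j(1-j\rho^j)\le\big(y_{\ell+1}(1-\rho^j)\big)^j.$$
Hence $y_\ell-1\le(y_{\ell+1}-1)(1-\rho^j)$, which gives $\Delta_{\ell+1}\le\Delta_\ell(1-\rho^j)$. In other words,
$$\eta\ge\Delta_\ell\,\rho^j.\tag{3}$$

If $v(b_\ell)=0$, no child is exposed. Otherwise let $z=1-v/v(b_\ell)$. On $I_\ell$, this function is nonincreasing with values in $[0,1]$. Condition (2) becomes
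$$\Delta_\ell\,z(\alpha)>\eta+g_{\ell+1}z(\beta).$$
This has two consequences for an exposed child $[\alpha,\beta]$. First, $z(\alpha)>\rho^j$ by (3). Second, since $z(\alpha)\le1$,
$$g_{\ell+1}z(\beta)<(\Delta_\ell-\eta)z(\alpha)=\Delta_{\ell+1}z(\alpha),$$
so $z(\beta)<\rho\,z(\alpha)$.

Scan the children from left to right. By the second consequence, $z<\rho^j$ from the right endpoint of the $j$th exposed child onward. By the first, no later child is exposed. $\blacksquare$

### Proof of Proposition 2

Let $B=j+1$ and $n=\min(\lceil\log_Bm\rceil,\lceil N_j\rceil)-1$, so that $B^n<m$ and $n<N_j$. Suppose a deterministic reduction makes at most $n$ calls.

At call number $\ell+1$, choose for $I_{\ell+1}$ a child of $I_\ell$ that is not exposed. One exists by Lemma 3(ii). Answer with the first maximizer among $D_0,\dots,D_\ell$. By Lemma 3(i), this is the solver's answer for every completion of the path and every position of the hidden action.

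When the reduction stops, complete the path arbitrarily. Its output plays one of the $K$ candidate actions with probability at most $1/K<c-h$. Make that action the hidden one. By Lemma 2 the output is incorrect, so $Q\ge n+1$.

For the second statement, take instead $B=k$, $n=\lceil\log_km\rceil-1$, $h=0$ and all $g_\ell=1$. Lemmas 2 and 3(i) hold with the same proofs. Condition (2) now reads $v(\beta)>v(\alpha)$. If $u$ takes at most $k$ values then so does $v$, and at most $k-1$ children are exposed. The same adversary applies. $\blacksquare$

### Proof of Proposition 3

Let $B=dj$ and let $n$ be the numerator in the statement. Draw the path and the hidden action uniformly and independently. Given a reduction with at most $\nu$ calls, fix its coins so that it succeeds with probability at least $2/3$ on this distribution.

We draw the path lazily. At each call, draw further intervals one at a time until one is not exposed by that call. By Lemma 3(i), the answer is then determined by the intervals drawn so far. If the path is exhausted first, say that the reduction *escapes*, and end the experiment.

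Let $X_i$ be the number of intervals drawn at call $i$, plus one if the reduction escapes there. Put $X_i=0$ for calls that do not occur. Each draw is uniform given the past, so by Lemma 3(ii),
$$\Pr[X_i>x\mid\text{past}]\le d^{-x}\qquad(x=0,1,\dots).$$
Comparison with a geometric variable gives
$$\mathbb E[2^{X_i}\mid\text{past}]\le\mu:=\frac{2(d-1)}{d-2}.$$
An escape implies $\sum_iX_i=n+1$. By Markov's inequality, it has probability at most $2^{-n-1}\mu^\nu$.

Whether an escape occurs depends only on the path. Without an escape, so does the output. That output gives probability at least $c-h$ to at most $1/(c-h)\le K/6$ candidate actions. Lemma 2 yields
$$\tfrac23\le\tfrac16+2^{-n-1}\mu^\nu,$$
so $\nu\log_2\mu\ge n$. $\blacksquare$

### Proof of Proposition 4

*Instances.* Let $0<\xi<\min(p,\tau)/2$, so that $\xi<1/4$. Draw $\theta_1,\dots,\theta_{m-1}$ independently and uniformly from $[1,2]$. We specify lotteries by their probabilities of yielding at least $w$, for $1\le w\le m-1$:

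- For $Y_0$, this probability is always $p-\xi^{m+1}$.
- For $Y_t$ with $t\ge1$, it is $p+\xi^t$ if $w\le t$, and $p-\theta_t\xi^t$ if $w>t$.

For $J\in\{1,\dots,m-1\}$, let $\mathcal M_J$ be the menu in which action $t\le J$ has lottery $Y_t$ and the other actions have $[0]$. Its optimal quantile is $J$.

At level $J$, action $J$ exceeds probability $p$ by $\xi^J$. Every other action falls short of $p$, and those other than action $0$ fall short by more than $\xi^J$. An optimal policy must therefore give action $J$ strictly more probability than any other nonzero action. So a policy is optimal for at most one $J$.

*Ambiguous calls.* If $v\equiv0$, the solver returns action $0$. Otherwise normalize $v(m-1)=1$ and put $f_t=Y_t(v)-p$. Then
$$f_0=-\xi^{m+1},\qquad f_t=\xi^t\big(v(t)-\theta_t(1-v(t))\big)\quad(t\ge1).$$
Call $v$ *ambiguous at $t\ge1$* if $|f_t|\le\xi^{t+1}$. For fixed $v$, this has probability at most $8\xi$. Indeed, it is impossible when $v(t)\ge3/4$, and otherwise it confines $\theta_t$ to an interval of length at most $8\xi$.

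Fix the coins of the reduction, $J$, $t$, and all the $\theta$'s except $\theta_t$. Until action $t$ is returned, the run on $\mathcal M_J$ agrees with the run in which that action has lottery $[0]$. The latter run does not depend on $\theta_t$ and makes at most $\nu$ calls. By a union bound, the following holds with probability at least $1-8\nu m^2\xi$: for every $J$, no call in the run on $\mathcal M_J$ is ambiguous at an action not returned before that call.

*Counting transcripts.* Fix such $\theta$'s, and a partial transcript that occurs for some $J$. Let $a$ be the largest action returned in it, or $0$ if it is empty. Every $J$ consistent with the transcript is at least $a$, and the next call is unambiguous at every $t>a$. For such $t$ there are two cases:

- If $f_t<0$, then $f_t<-\xi^{t+1}<f_0$, so action $t$ is not selected.
- If $f_t>0$, then $f_t>\xi^{t+1}\ge f_{t'}$ for all $t'>t$.

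Let $t^\circ$ be the least $t>a$ with $f_t>0$, or $\infty$ if there is none. The solver picks the first maximizer in $\{0,\dots,a\}$ if $J<t^\circ$, and in $\{0,\dots,a\}\cup\{t^\circ\}$ otherwise. Each call thus has at most two possible answers.

There are consequently at most $2^\nu$ outputs, each optimal for at most one $J$. For uniform $J$, the success probability is at most $2^\nu/(m-1)+8\nu m^2\xi$. Letting $\xi\to0$ proves the first claim. The second follows from $m-1\ge2^{\lceil\log_2m\rceil-1}$. $\blacksquare$

### Proof of Proposition 5

For $\delta=0$, Propositions 2 and 4 and binary search suffice. Let $\delta>0$. We have $(p/\delta)^j=(\ln m)^{j/\lambda}$, $\lambda=O(\log\log m)$ and $c\ge p-\delta_0$. With $\kappa=\delta_0/(p(\tau+\delta_0))<1$,
$$\frac{1-\kappa}j\Big(\frac p\delta\Big)^j\le N_j\le\Big(\frac p\delta\Big)^j.\tag{4}$$

*Upper bounds in (i) and (ii).* If $\lambda<2$, use binary search. Otherwise apply Proposition 1 with $j=\lfloor\lambda/2\rfloor$. Then $P=O(\sqrt{\ln m})=o(L)$, so
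$$Q\le(1+o(1))\frac{\log m}{\log(2+\lfloor\lambda/2\rfloor)}.$$

*Lower bounds in (i) and (ii).* Choose an integer $C\ge1$ such that $(1-\kappa)(p/\delta_0)^{j/2}\ge2j$ for all $j\ge C$, and take $j=\lceil2\lambda\rceil+C$. By (4),
$$N_j\ge2(p/\delta)^{j/2}\ge2\ln m\ge\log_2m.$$
Proposition 3 gives
$$Q_{\rm rand}\ge\frac{\log_{dj}m-1}{\log_2(2(d-1)/(d-2))}.$$
Taking $d=3$ proves (i). If $\lambda\to\infty$, then $\log(dj)\sim\log\lambda$ for each fixed $d$. The denominator tends to $1$ as $d\to\infty$, which proves (ii). For fixed $\delta>0$, we have $\log\lambda\sim\log\log\log m$.

*Part (iii).* Since $k-1>\lambda_0$, (4) gives $N_{k-1}/\ln m\to\infty$. Proposition 2 then yields $Q\ge\lceil\log_km\rceil$ for large $m$. If $k=2$, binary search matches this bound. If $k\ge3$, then $k-2<\lambda_0$, so $N_{k-2}=o(\ln m)$. Proposition 1 with $j=k-2$ gives $Q\le(1+o(1))\log_km$. $\blacksquare$
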